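# The Worst-Case Price of Learning H∞ Controllers under Gain-Bounded Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moghadam and Modares let each follower of a multi-agent system learn an H∞ controller from data, and suggest applying known disturbances when the attack cannot be measured. This paper determines what any such scheme can guarantee if an unmeasured attack is active while the data are collected. The agents are linear, start at rest, measure their state exactly, and are controllable from the control and attack inputs together. Up to any time, the $L_2$ norm of the attack is at most $\kappa>0$ times that of the performance output. Over the agents of all dimensions whose model-based optimal $L_2$-gain is at most $\gamma^*$, the infimum of the gains that learning can guarantee is

$$\frac{\gamma^*}{1-2\kappa\gamma^*}$$

if $\kappa\gamma^*<1/2$. Otherwise no finite gain can be guaranteed. The lower bound holds for every learner and every well-posed causal controller, including nonlinear and adaptive ones. It is matched to any accuracy by a finite-time learner that may probe through the attack channel and knows neither the dynamics nor $\kappa$. No efficiency is claimed for this learner. Consequently, if the learned controller is linear and time-invariant and the attacker remains after learning, the worst-case threshold for synchronization is exactly one third of the model-based margin $1/\gamma^*$.

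## I. Introduction

The word resilient comes from the Latin *resilire*, to spring back. In robust control, this ability is measured by a number. If the closed loop has $L_2$-gain $\gamma$ from the attack to the performance output, it recovers from every attack whose own gain is below $1/\gamma$. A designer who knows the dynamics can approach the optimal gain $\gamma^*$. An autonomous agent must instead find its controller from data, and those data may be recorded while the attack is under way.

For leader-follower multi-agent systems (MASs), Moghadam and Modares [1] confine attacks on physical components to the compromised agent by means of a distributed observer. The agent then attenuates the attack with an H∞ controller, which it finds by off-policy reinforcement learning (RL) [2] and keeps fixed afterwards. Their Bellman equation contains the attack signal. Since this signal is usually unavailable, [1, Remark 4] proposes learning from measurable disturbances, which may be applied on purpose. The attenuation that remains achievable when an unmeasured attack is added to these disturbances is not determined there.

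Poisoning of data-driven control has been studied for particular algorithms in [3]. Attacks that cause any synthesized linear state feedback to destabilize the plant are constructed in [4], and [5] shows that unprotected output data cannot improve worst-case performance. On the design side, [6]–[8] certify an H∞ level for all models consistent with a given noisy data set. These results do not give the sharp relation between the strength of the attack, the optimum of the true plant, and what the best experiment can achieve. The closest work is that of Chen, Ghai, Hazan and Megretski [9], which builds on [10] and uses essentially the attack budget adopted here. It obtains finite gains that grow exponentially with the dimension. That growth is unavoidable when the transient caused by exploration is charged to the controller [11]. In the present paper exploration is free and unlimited, so any loss is due to the attack alone.

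Worst-case identification suggests what to expect. After a sufficiently rich experiment with errors of size $\kappa$, any two models that explain the data are within $2\kappa$ of each other [12]. However, a central model can be within $\kappa$ of all of them, a controller need not be based on any one model, and it may continue to adapt after deployment. One could therefore hope to lose only $\kappa$. In density estimation a hope of this kind is fulfilled: the factor 3 given by the triangle inequality falls to 2 when the estimate may lie outside the model class [13].

This paper shows that no such improvement is possible for H∞ control. In the worst case over linear agents of unrestricted dimension, an attack of strength $\kappa$ during learning removes $2\kappa$ from the margin $1/\gamma^*$, for every learner and every well-posed causal controller. Under a controllability assumption, a model-free learner with exact state data and access to the attack channel loses no more than this, up to an arbitrarily small error. For linear time-invariant (LTI) controllers, this gives a sharp threshold for synchronization. To the best of the author's knowledge, no tight bound of this kind was previously available.

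## II. Preliminary

The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. For a signal $v$, $\|v\|_t$ is its $L_2$ norm on $[0,t]$, and $\|v\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2[0,\infty)$. A stable LTI system $T$ started at rest satisfies $\|Tv\|_t\le\|T\|_{H_\infty}\|v\|_t$, and $\|T\|_{H_\infty}$ is its $L_2$-gain [14].

In [1], follower $i$ obeys $\dot x_i=Ax_i+Bu_i+D\omega_i$ and tracks a reference $\dot r_i=Ar_i+B\upsilon_i$ supplied by the observer. The signals $r_i$ and $\upsilon_i$ are taken as given here. With $x=x_i-r_i$ and $u=u_i-\upsilon_i$, the tracking error and the performance output are

$$\dot x=Ax+Bu+D\omega,\qquad z=\begin{bmatrix}Q^{1/2}x\\ R^{1/2}u\end{bmatrix},\tag{1}$$

where $Q$ and $R$ are known and positive definite. The agent synchronizes if $x\to0$. The output $z$ penalizes $u_i-\upsilon_i$, whereas [1] penalizes $u_i$. The two agree when $\upsilon_i=0$.

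**Assumption 1.** $D$ has full column rank and $(A,[B\ \ D])$ is controllable.

For a feedback $u=Kx$, define the *margin* $\mu(K)$ as the reciprocal of the H∞ norm from $\omega$ to $z$ if $A+BK$ is Hurwitz, and as $0$ otherwise. The model-based optimum is

$$\mu^*=\sup_K\mu(K)=1/\gamma^*.$$

**Definition 1.** A **controller** is a causal map from the measured state to $u$. It may be nonlinear, time-varying or adaptive. It is required to be well posed: in feedback with any linear system that has piecewise constant coefficients and locally square integrable forcing, it produces a unique trajectory from rest, which can be continued as long as $\|u\|_t$ stays bounded. The controller has **gain at most $\gamma$** if, for $x(0)=0$ and every $\omega\in L_2$, the trajectory exists for all time and

$$\|z\|\le\gamma\|\omega\|.\tag{2}$$

By causality, (2) implies $\|z\|_t\le\gamma\|\omega\|_t$ for all $t$.

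## III. Learning-Based H∞ Control and Its Vulnerability to Attacks

In this section, the learning problem is formulated and a lower bound is given for all learners.

### A. The learning stage

As proposed in [1, Remark 4], the agent may apply a known disturbance $d$ while it learns. Its dynamics during this stage are

$$\dot x=Ax+Bu+D(d+\omega),\qquad x(0)=0.\tag{3}$$

**Definition 2.** A **learner** measures $x$ and chooses $u$ and $d$ causally, possibly using a random seed. It stops at a finite time of its choice and returns a controller. It does not measure $\omega$. Its input amplitudes, running time and computation are unrestricted.

**Definition 3.** An attack has **strength $\kappa$** if it is locally square integrable and, along the resulting trajectory,

$$\|\omega\|_t\le\kappa\|z\|_t\qquad\text{for all }t\ge0.\tag{4}$$

These are the attacks against which an $L_2$-gain bound gives protection, by the small-gain argument.

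**Problem 1.** Given $\mu>0$ and $\kappa>0$, find the infimum $\Gamma(\mu,\kappa)$ of the levels $\gamma$ with the following property. Some learner returns a controller of gain at most $\gamma$ for every agent that satisfies Assumption 1 and $\mu^*\ge\mu$, under every attack of strength $\kappa$.

### B. A family of agents with hidden echoes

Let $0<\kappa\le\mu/2$ and $b>\mu$. Choose $\tau>0$ so that

$$b-\frac{2\kappa}{1+\tau}>\mu.\tag{5}$$

For an integer $L\ge2$, put $a=1-L^{-1/2}$ and $c_j=\kappa(1-a^2)a^{j-1}$ for $j\ge1$. Then

$$\sum_{j\ge1}c_j=\kappa(1+a)\le2\kappa,\qquad \sum_{j\ge1}c_j^2=\kappa^2(1-a^2)\le2\kappa^2L^{-1/2}.\tag{6}$$

Put $N=L^5$ and $\lambda=N/(\tau+L^{-2})$. The filter $W(s)=(1+s/\lambda)^{-N}$ approximates a delay slightly longer than $\tau$.

The agents have inputs $u,\omega\in\mathbb R^L$ and state $x=(p,q)$. From here on, subscripts denote components. Each $u_l$ drives a chain of $LN$ first-order lags,

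$$\dot q_{l,1}=\lambda(u_l-q_{l,1}),\qquad \dot q_{l,i}=\lambda(q_{l,i-1}-q_{l,i}),\quad 2\le i\le LN.\tag{7}$$

From rest, therefore, $q_{l,jN}=W^ju_l$. For a sign vector $\xi\in\{-1,1\}^L$, the agent $\Sigma_\xi$ consists of (7) and

$$\dot p_k=p_k-bu_k+\xi_ke_k+\omega_k,\qquad e_k=\sum_{l<k}c_{k-l}\,\xi_l\,q_{l,(k-l)N},\tag{8}$$

for $k=1,\dots,L$. The weights are $R=I$ and $Q=\rho^2I$. Thus each unstable mode $p_k$ receives delayed echoes of the preceding control inputs. Only the signs of the echoes depend on $\xi$.

**Lemma 1.** Every $\Sigma_\xi$ satisfies Assumption 1. If $\rho>0$ is small enough, every $\Sigma_\xi$ has $\mu^*\ge\mu$.

**Lemma 2.** During learning, the linear feedback attack

$$\omega_k=\kappa a\,u_k-\xi_ke_k,\qquad k=1,\dots,L,\tag{9}$$

has strength $\kappa$. Under this attack, the dynamics from $(u,d)$ to $x$ do not depend on $\xi$.

*Proof.* See Appendix A. ∎

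**Theorem 1.** *Let $\mu,\kappa,\gamma>0$ satisfy $1/\gamma>\mu-2\kappa$, and let $0<\eta<1$. There is a finite family of agents with common $B,D,Q,R$, all satisfying Assumption 1 and $\mu^*\ge\mu$, with the following property. For every learner, even one that knows the family, there are a member of the family and an attack of strength $\kappa$ under which the learner returns a controller of gain at most $\gamma$ with probability at most $\eta$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The factor 2 comes from Lemma 2. The echoes have total gain close to $2\kappa$, which the attacker cannot cancel outright. By also making the actuators appear weaker, it turns the required signal into the output of a matrix Blaschke factor of gain at most $\kappa$. A designer who knows $\xi$ is hardly affected by the echoes, because an echo arriving at an unstable mode can be offset cheaply in advance. A controller that does not know $\xi$ learns each sign too late. Blaschke factors and the interpolation constraint at an unstable pole are classical [14], and cancelling a signal in order to display a false plant is the idea behind covert attacks [15].

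**Remark 2.** Cooperation does not help when the leader rests at the origin and all followers are attacked, a case allowed by [1, Remark 2]. If every follower is a copy of $\Sigma_\xi$ under (9), the pooled data of the network are independent of $\xi$. Theorem 1 then holds on every communication graph.

## IV. A Model-Free Learner That Attains the Bound

In this section, a learner is presented whose loss is arbitrarily close to $2\kappa$. After a known change of coordinates, $Q=I$ and $R=I$. Write $G=[A\ \ B]$, so that (3) reads $\dot x=Gz+D(d+\omega)$. Write $\mu(G,K)$ for the margin of $K$ on the model $G$, and put $D^+=(D^TD)^{-1}D^T$.

### A. The size of a model error

Call $z=(x,u)$ a *motion* if $x(0)=0$ and $\dot x=Gz+Dv$ for some locally square integrable $u$ and $v$. The set $\mathcal B$ of motions is unchanged when $G$ is replaced by $G+D\Delta$. Define

$$|\Delta|_{\mathcal B}=\sup\left\{\frac{\|\Delta z\|_t}{\|z\|_t}:\ z\in\mathcal B,\ \|z\|_t>0\right\}.\tag{10}$$

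**Lemma 3.** Under Assumption 1, (10) is a norm. For all $K$ and $\Delta$,

$$|\mu(G+D\Delta,K)-\mu(G,K)|\le|\Delta|_{\mathcal B}.$$

*Proof.* See Appendix C. ∎

### B. The proposed learner

The learner uses $d$ as a high-gain feedback to force the agent along a dense set of motions. Dense families of experiments appear in [12]. Amplitudes that grow fast enough to dominate the past are used in [9], [11].

Consider all triples $(T,y^\circ,u^\circ)$ in which $T>0$ is rational, and $y^\circ$ and $u^\circ$ are vector polynomials with rational coefficients and $y^\circ(0)=0$. Their dimensions are those of $\omega$ and $u$. Fix a list in which each triple occurs infinitely often.

---

**Algorithm 1** (accuracy $\varepsilon>0$)

1. On $(0,1]$, apply $u=0$. On $(2^{-i-1},2^{-i}]$, $i\ge0$, let $d$ be the $j$th unit vector, where $j\equiv i$ modulo $\dim\omega$. Take as the $j$th column of $D$ the limit of $2^{i+1}\big(x(2^{-i})-x(2^{-i-1})\big)$ over these $i$. Set $s_0=1$ and $\ell=1$.

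2. Let $(T,y^\circ,u^\circ)$ be the $\ell$th triple. Put $s_\ell=s_{\ell-1}+T$ and $H_\ell=\ell\,(1+|x(s_{\ell-1})|+\|z\|_{s_{\ell-1}})$. On $(s_{\ell-1},s_\ell]$, apply
$$u(t)=H_\ell u^\circ(t-s_{\ell-1}),\qquad d(t)=\ell\big(H_\ell y^\circ(t-s_{\ell-1})-D^+x(t)\big).$$
Define $|\Delta|_\ell=\max_{j\le\ell}\|\Delta z\|_{s_j}/\|z\|_{s_j}$.

3. If $\int_0^{s_\ell}zz^Tdt$ is nonsingular, compute
$$G_0=\int_0^{s_\ell}(\dot x-Dd)z^Tdt\,\Big(\int_0^{s_\ell}zz^Tdt\Big)^{-1}.$$
Using the motions of $(G_0,D)$ in (10), test whether
$$|\Delta|_{\mathcal B}\le(1+\varepsilon)|\Delta|_\ell\quad\text{for all }\Delta.\tag{11}$$
If the matrix is singular or the test fails, increase $\ell$ by one and return to step 2.

4. For each model $\hat G=G_0+D\Delta$, compute the attack strength that it needs in order to explain the data at the times $s_j$:
$$\hat\kappa(\hat G)=\max_{j\le\ell}\frac{\|D^+(\dot x-\hat Gz)-d\|_{s_j}}{\|z\|_{s_j}}.$$

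5. Choose $(\hat G,K)$ for which $\Phi(\hat G,K)=\mu(\hat G,K)-(1+\varepsilon)\hat\kappa(\hat G)$ is within $\varepsilon$ of its supremum. Return $u=Kx$.

---

**Theorem 2.** *Let Assumption 1 hold. For every $\kappa\ge0$ and every attack of strength $\kappa$, Algorithm 1 stops in finite time and returns a gain $K$ with*

$$\mu(K)\ge\mu^*-2\kappa-\varepsilon(1+2\kappa).\tag{12}$$

*The algorithm uses no prior knowledge of $A$, $B$, $D$, $\kappa$ or $\mu^*$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *The solution of Problem 1 is*

$$\Gamma(\mu,\kappa)=\begin{cases}\dfrac1{\mu-2\kappa},&\kappa<\mu/2,\\[2mm] \infty,&\kappa\ge\mu/2.\end{cases}$$

*The value is the same if the learner need only succeed with a fixed positive probability. It is also the same if the learner must return a static linear gain.*

*Proof.* Theorem 1 gives the lower bound in all three settings. Theorem 2 with $\varepsilon\to0$ gives the upper bound. ∎

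**Remark 3.** Algorithm 1 serves to show that Theorem 1 is tight. It relies on exact continuous-time measurements and very large inputs, and step 1 switches infinitely often near $t=0$. No bound on its duration or computational cost is claimed.

**Remark 4.** The gain condition in [1] carries a discount factor $e^{-\alpha t}$. Multiplying all signals by $e^{-\alpha t/2}$ removes the discount and replaces $A$ by $A-\alpha I/2$. Hence Theorems 1 and 2 also hold when the norms in both (2) and (4) are discounted, with the Hurwitz requirement placed on $A-\alpha I/2+BK$.

## V. Synchronization after Learning

In [1], the learned gain stays fixed once learning ends. This section finds the attacks under which such a design can still guarantee synchronization. All norms are undiscounted, and time restarts at deployment.

**Definition 4.** A finite-dimensional LTI controller **withstands strength $\kappa$** if the closed loop is internally stable and $x(t)\to0$ for every initial state and every attack satisfying (4).

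**Theorem 3.** *Let $\mu>0$. Suppose the attack has strength $\kappa_1>0$ during learning, and let $\kappa_2>0$.*

1. *If $2\kappa_1+\kappa_2<\mu$, there is an $\varepsilon>0$ such that Algorithm 1 returns a gain that withstands strength $\kappa_2$, for every agent satisfying Assumption 1 and $\mu^*\ge\mu$.*
2. *If $2\kappa_1+\kappa_2>\mu$, then for every $\eta\in(0,1)$ and every learner there are such an agent and an attack of strength $\kappa_1$ under which the probability of returning an LTI controller that withstands strength $\kappa_2$ is at most $\eta$.*

*With a known model, every strength $\kappa_2<\mu$ can be withstood on these agents.*

*Proof.* See Appendix D. ∎

**Remark 5.** In the worst case, attack strength applied during learning counts twice as much as strength applied afterwards. For $\kappa_1=\kappa_2$, the threshold is $\mu/3$. Part 2 concerns LTI controllers only. An adaptive controller can tolerate attacks stronger than the reciprocal of its gain [9], [10], although that gain is still subject to Theorem 1.

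## VI. Illustrative Example

The proofs of Lemmas 1 and 2 use only $0<a<1$. Take $b=1$, $\kappa=0.4$ and $a=0.95$, with $\tau$ and $L$ large and $\rho$ small. A designer who knows $\xi$ can achieve a gain arbitrarily close to $1$.

Under (9), the learner sees $\dot p=p-0.62u+d$. For this apparent agent, $u=\beta p$ with large $\beta$ has gain close to $1/0.62\approx1.6$, so it appears to withstand strength $0.4$ comfortably.

On the true agent this controller is stabilizing, since the closed loop is triangular. However, the constant attack

$$\omega_k=\xi_k\big(1-\beta^{-1}-0.78(1-a^{k-1})\big)$$

produces the steady-state input $u=\xi$. As $\beta$ and $L$ grow, the ratio $|u|/|\omega|$ tends to $1/0.22\approx4.5$. The true margin is then below $0.4$, and the attacker that corrupted the data can also prevent synchronization.

## VII. Conclusion

The worst-case cost of learning an H∞ controller under an unmeasured attack of strength $\kappa$ is a loss of $2\kappa$ in the margin. Neither longer experiments, nor randomization, nor nonlinear or adaptive control reduces this loss. Under Assumption 1, a static gain learned from exact data with probing through the attack channel comes arbitrarily close to it. The hard agents grow in dimension as the bound is approached, and the hiding attack is bounded in energy rather than at each instant. The exact loss in a fixed dimension, and under the constraint $|\omega(t)|\le\kappa|z(t)|$, is not determined here.

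## Appendix A: Proofs of Lemmas 1 and 2

Write (7)–(8) as

$$\dot q=Fq+Eu,\qquad \dot p=p-bu+Cq+\omega.$$

The matrix $F$ is Hurwitz and $(F,E)$ is controllable. Let $J$ be the $L\times L$ matrix whose only nonzero entries are $J_{k,k-1}=\xi_k\xi_{k-1}$. Then $|J|=1$, $J^L=0$ and $(J^j)_{k,k-j}=\xi_k\xi_{k-j}$. Hence

$$C(sI-F)^{-1}E=\sum_{j\ge1}c_jW(s)^jJ^j.\tag{13}$$

*Proof of Lemma 1.* Here $D=[I\ \ 0]^T$. A left eigenvector of $A$ that annihilates $D$ has zero $p$-component. If it also annihilates $B$, it is a left eigenvector of $F$ that annihilates $E$, which is impossible. So Assumption 1 holds.

Put $\tilde p=p+C(I-F)^{-1}q$. Since $I+(I-F)^{-1}F=(I-F)^{-1}$,

$$\dot{\tilde p}=\tilde p-Mu+\omega,\qquad M=bI-C(I-F)^{-1}E.$$

Bernoulli's inequality gives $W(1)\le1/(1+\tau)$. By (6) and (13), $|M-bI|\le2\kappa/(1+\tau)$. By (5), $M$ is invertible and $|M^{-1}|<1/\mu$.

Apply $u=\beta M^{-1}\tilde p$ with $\beta>1$. Then $\dot{\tilde p}=-(\beta-1)\tilde p+\omega$, and the closed loop is Hurwitz. The H∞ norm from $\omega$ to $u$ is $\beta|M^{-1}|/(\beta-1)$, which is below $1/\mu$ for large $\beta$. The norm from $\omega$ to $x$ is finite and independent of $\rho$. Hence the norm from $\omega$ to $z=(\rho x,u)$ is below $1/\mu$ for small $\rho$. There are finitely many $\xi$, so one $\rho$ serves for all. ∎

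*Proof of Lemma 2.* Under (9), $\dot p=p-(b-\kappa a)u+d$. Neither this equation nor (7) involves $\xi$.

Put $\Psi=W(s)J$. By (13), the transfer matrix from $u$ to $\omega$ is

$$\kappa\big(aI-(1-a^2)\Psi(I-a\Psi)^{-1}\big)=\kappa(aI-\Psi)(I-a\Psi)^{-1}.$$

It is stable, being a polynomial in $W$. On the imaginary axis $|\Psi|\le1$, so for every complex vector $v$,

$$|(I-a\Psi)v|^2-|(aI-\Psi)v|^2=(1-a^2)\big(|v|^2-|\Psi v|^2\big)\ge0.$$

The H∞ norm is therefore at most $\kappa$, and $\|\omega\|_t\le\kappa\|u\|_t\le\kappa\|z\|_t$. ∎

## Appendix B: Proof of Theorem 1

If $\kappa>\mu/2$, replace $\kappa$ by $\mu/2$. This only restricts the attacker, and $1/\gamma>\mu-2\kappa$ remains true. Choose $b>\mu$ with

$$0<\gamma(b-2\kappa)<1,\tag{14}$$

and choose $\tau$ by (5). For each $L$, take the family $\Sigma_\xi$ with $\rho$ from Lemma 1. Constants in $O(\cdot)$ depend only on $b,\kappa,\gamma,\tau$.

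Steps 1–5 show that any one controller has gain at most $\gamma$ for only a fraction $O(L^{-1/4})$ of the sign vectors. Put $t_k=k\tau$. Let $\varphi(t)=\sqrt2e^{-t}$ for $t\ge0$ and $\varphi(t)=0$ for $t<0$, and let $\varphi_k(t)=\varphi(t-t_k)$. Each $\varphi_k$ has unit norm.

**Step 1: The filter acts as a delay.** There is a $\delta=O(L^{-1/2})$ such that, for $1\le l<k\le L$ and $v\in L_2$,

$$\|W^{k-l}v\|_{t_k}\le\delta\|v\|\quad\text{if }v=0\text{ on }[0,t_l),\tag{15}$$

$$\big|\langle W^{k-l}v,\varphi_k\rangle-\langle v,\varphi_l\rangle\big|\le\delta\|v\|.\tag{16}$$

To see this, let $j=k-l$. The impulse response of $W^j$ is the density of a gamma random variable $S$ with mean $j(\tau+L^{-2})$ and variance at most $j(\tau+1)^2L^{-5}$. Hence

$$\Pr(S\le j\tau)\le\frac{(\tau+1)^2}{L},\qquad \mathbb E|S-j\tau|\le\frac1L+\frac{\tau+1}{L^2},$$

where the first bound is Chebyshev's inequality. In (15), only the part of the impulse response on $[0,j\tau]$ acts. Young's inequality and the first bound give (15).

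For (16), extend $v$ by zero to negative times. Then

$$\langle W^jv,\varphi_k\rangle=\mathbb E\,\langle v,\varphi_l(\cdot+S-j\tau)\rangle.$$

In $L_2(\mathbb R)$, the squared distance between $\varphi$ and its shift by $h$ is $2(1-e^{-|h|})\le2|h|$. The left side of (16) is thus at most $\|v\|(2\mathbb E|S-j\tau|)^{1/2}$.

**Step 2: The attack after deployment.** Fix a controller and let $\xi$ be uniformly distributed. Apply to $\Sigma_\xi$, from rest, the attack

$$\omega_k(t)=\begin{cases}-\xi_ke_k(t),&t<t_k,\\ \xi_kL^{-1/2}\varphi_k(t),&t\ge t_k.\end{cases}\tag{17}$$

It hides the echo in channel $k$ until $t_k$ and then adds a pulse. Let $\mathcal S$ be the event that $\|z\|_t\le\gamma\|\omega\|_t$ throughout the resulting trajectory. If the controller has gain at most $\gamma$ on $\Sigma_\xi$, then $\xi\in\mathcal S$.

Let $\sigma\le\infty$ be the first time at which $\|u\|_t=2\gamma$. By well-posedness, the trajectory exists up to $\sigma$. Let $\bar u$ equal $u$ before $\sigma$ and zero afterwards, so that $\|\bar u\|\le2\gamma$ for every $\xi$. Define

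$$\bar e_k=\sum_{l<k}c_{k-l}\xi_lW^{k-l}\bar u_l,\qquad P_k=-\sqrt2\,b\int_0^{t_k}e^{t_k-t}\bar u_k(t)\,dt.$$

Then $\bar e_k=e_k$ before $\sigma$, and $P_k=\sqrt2p_k(t_k)$ if $\sigma\ge t_k$.

Before $t_k$, each channel $j\ge k$ obeys $\dot p_j=p_j-bu_j$. The equation of a channel $j<k$ involves only $\xi_1,\dots,\xi_j$. By causality and uniqueness,

$$\bar u|_{[0,t_k)}\text{ and }P_k\text{ depend only on }\xi_1,\dots,\xi_{k-1}.\tag{18}$$

**Step 3: Hiding the echoes is cheap.** Let $U=\sum_k\|\bar e_k\|_{t_k}^2$. By (17),

$$\|\omega\|_t^2\le1+U\qquad\text{for }t\le\sigma.\tag{19}$$

Split $\bar u_l=u_l^-+u_l^+$ into its parts before and after $t_l$, and split $\bar e_k=e_k^-+e_k^+$ accordingly. For $l'<l$, (18) shows that $u_l^-$, $u_{l'}^-$ and $\xi_{l'}$ are determined by $\xi_1,\dots,\xi_{l-1}$. The cross terms in $\|e_k^-\|^2$ therefore have zero mean. Since $\|W\|_{H_\infty}=1$, (6) gives

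$$\mathbb E\sum_k\|e_k^-\|^2\le\Big(\sum_jc_j^2\Big)\mathbb E\|\bar u\|^2\le8\kappa^2\gamma^2L^{-1/2}.$$

By (15), $\|e_k^+\|_{t_k}\le\delta\sum_{l<k}c_{k-l}\|\bar u_l\|$. Young's inequality for sequences then gives $\sum_k\|e_k^+\|_{t_k}^2\le(4\kappa\gamma\delta)^2$. Consequently,

$$\mathbb E\,U=O(L^{-1/2}).\tag{20}$$

**Step 4: The unstable modes force the response.** Work on the event $\mathcal S'=\mathcal S\cap\{U\le1\}$. By (19), $\|u\|_t\le\|z\|_t\le\sqrt2\gamma$ for $t\le\sigma$. Hence $\sigma=\infty$, $u=\bar u$, and

$$\|u\|\le\|z\|\le\gamma\sqrt{1+U}.\tag{21}$$

In particular $p\in L_2$, because $\rho>0$. For $t\ge t_k$, one has $\dot p_k=p_k+f_k$ with

$$f_k=-bu_k+\xi_ke_k+\xi_kL^{-1/2}\varphi_k\in L_2.$$

This equation has a square integrable solution only if $\sqrt2p_k(t_k)=-\langle f_k,\varphi_k\rangle$. Put $X_k=\xi_k\langle u_k,\varphi_k\rangle$ and $Y_k=\langle e_k,\varphi_k\rangle$. The condition becomes

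$$bX_k-Y_k=L^{-1/2}+\xi_kP_k.\tag{22}$$

As vectors in $\mathbb R^L$, $|X|\le\|u\|$ and $|Y|\le2\kappa\|u\|$. Therefore $|P|\le V$ on $\mathcal S'$, where $V=1+2\gamma(b+2\kappa)$.

The number $P_k$ records the preparation that the controller makes before it sees $\xi_k$. To show that this preparation does not help, define for every $\xi$

$$\tilde P_k=\begin{cases}P_k,&\sum_{l\le k}P_l^2\le V^2,\\0,&\text{otherwise,}\end{cases}\qquad Z=L^{-1/2}\sum_k\xi_k\tilde P_k.$$

By (18), $\tilde P_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Also $\sum_k\tilde P_k^2\le V^2$. Hence

$$\mathbb E Z^2\le V^2/L.\tag{23}$$

On $\mathcal S'$, $\tilde P=P$.

**Step 5: The echoes add up.** On $\mathcal S'$, (16) and (6) give

$$Y_k=\sum_{l<k}c_{k-l}X_l+Y_k',\qquad |Y'|\le2\kappa\delta\|u\|.$$

Summing (22) over $k$ and dividing by $\sqrt L$ yields

$$1+Z=L^{-1/2}\sum_lg_lX_l-L^{-1/2}\sum_kY_k',\tag{24}$$

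where

$$g_l=b-\sum_{j=1}^{L-l}c_j=(b-2\kappa)+\kappa(1-a)+\kappa(1+a)a^{L-l}.$$

Since $1-a^2\ge L^{-1/2}$, the triangle inequality gives

$$L^{-1/2}|g|\le b-2\kappa+\kappa L^{-1/2}+\frac{2\kappa}{\sqrt{L(1-a^2)}}\le b-2\kappa+3\kappa L^{-1/4}.$$

Apply the Cauchy–Schwarz inequality to (24) and use (21). On $\mathcal S'$,

$$1+Z\le\gamma\big(b-2\kappa+3\kappa L^{-1/4}+2\kappa\delta\big)\sqrt{1+U}.\tag{25}$$

If $U\le L^{-1/4}$ and $|Z|\le L^{-1/4}$, then (25) contradicts (14) once $L$ exceeds a threshold independent of the controller. For such $L$, Markov's inequality with (20) and (23) gives

$$\Pr(\mathcal S)\le\Pr(U>L^{-1/4})+\Pr(|Z|>L^{-1/4})=O(L^{-1/4}).$$

Fix $L$ so that this bound is at most $\eta$.

**Step 6: From controllers to learners.** Let the attack during learning be (9), and fix the learner's seed. By Lemma 2, the whole learning stage is the same for all $\xi$, and so is the returned controller, if there is one. This controller has gain at most $\gamma$ for at most a fraction $\eta$ of the sign vectors. Averaging over the seed shows that, for some $\xi$, the probability of success is at most $\eta$. ∎

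## Appendix C: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* The expression (10) is a seminorm bounded by $|\Delta|$. Suppose $\Delta=[\Delta_x\ \ \Delta_u]$ vanishes on all motions. Taking constant $u$ and letting $t\to0$ gives $\Delta_u=0$. Controllability then gives $\Delta_x=0$. So (10) is a norm.

Let $G'=G+D\Delta$. The two models have the same motions, so by symmetry it suffices to prove $\mu(G',K)\ge\mu(G,K)-|\Delta|_{\mathcal B}$ when the right side is positive. Let $z$ be the response of $G'$ from rest to $\omega$ under $u=Kx$. It is a motion, and it is also the response of $G$ to $\omega+\Delta z$. Hence

$$\mu(G,K)\|z\|_t\le\|\omega\|_t+|\Delta|_{\mathcal B}\|z\|_t.$$

This is the required gain bound.

It remains to check that the closed-loop matrix $A'$ of $G'$ is Hurwitz. The gain bound shows that $(sI-A')^{-1}D$ is stable. A left eigenvector of $A'$ whose eigenvalue has nonnegative real part must therefore annihilate $D$. It is then a left eigenvector of $A+BK$ with the same eigenvalue. This contradicts $\mu(G,K)>0$. ∎

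*Proof of Theorem 2.*

**Step 1: Identification of $D$.** For $t\le1$, let $h(t)=\max_{[0,t]}|x|$. Since $u=0$, (4) gives $\int_0^t|\omega|\le\kappa t\,h(t)$. Thus

$$h(t)\le t(|A|+\kappa|D|)h(t)+t|D|,$$

and $h(t)=O(t)$ as $t\to0$. Integrating (3) over $(2^{-i-1},2^{-i}]$ shows that the difference quotient in step 1 of the algorithm equals the $j$th column of $D$ up to $O(2^{-i})$. So $D$ is found exactly. In particular $\|z\|_1>0$, and all ratios in the algorithm are defined.

**Step 2: The attack cannot prevent exploration.** Suppose the algorithm never stops. Put $\Pi=I-DD^+$, $y=D^+x$ and $w=\Pi x$. Then $x=w+Dy$ and

$$\dot w=\Pi(Aw+ADy+Bu),\qquad \dot y=D^+Gz+d+\omega.\tag{26}$$

By the first equation, on an interval of length $T$, the signal $z\in L_2$ is a bounded linear function of $(y,u)\in L_2$ and the initial value of $w$. Each triple defines a motion $z^\circ$ with $y=y^\circ$, $u=u^\circ$ and $w(0)=0$. For each rational $T$, these motions are dense in $L_2[0,T]$ among all motions. The ratio in (10) is continuous in $t$. Hence $|\Delta|_{\mathcal B}$ is the supremum of $\|\Delta z^\circ\|_T/\|z^\circ\|_T$ over the triples with $z^\circ\ne0$.

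Fix such a triple, and consider the indices $\ell$ at which it is used. Shift the experiment to $[0,T]$, divide all signals by $H_\ell$, and mark the results with a tilde. The choice of $H_\ell$ and (4) give

$$|\tilde x(0)|\le1/\ell,\qquad \|\tilde\omega\|_T\le\kappa(1/\ell+\|\tilde z\|_T).$$

By (26), the error $e=\tilde y-y^\circ$ satisfies

$$\dot e=-\ell e+f,\qquad f=D^+G\tilde z+\tilde\omega-\dot y^\circ.$$

Therefore $\|e\|_T\le|e(0)|+\|f\|_T/\ell$. With constants independent of $\ell$,

$$\|\tilde z-z^\circ\|_T\le C_1\big(\|e\|_T+1/\ell\big)\le\frac{C_2}{\ell}\big(1+\|\tilde z-z^\circ\|_T\big).$$

So $\tilde z\to z^\circ$ in $L_2[0,T]$. The data recorded before the experiment have norm at most $H_\ell/\ell$. It follows that, along these indices,

$$\frac{\|\Delta z\|_{s_\ell}}{\|z\|_{s_\ell}}\to\frac{\|\Delta z^\circ\|_T}{\|z^\circ\|_T}.$$

The recorded trajectory is itself a motion, so $|\Delta|_\ell\le|\Delta|_{\mathcal B}$. Thus $|\Delta|_\ell$ increases to $|\Delta|_{\mathcal B}$ for every $\Delta$.

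**Step 3: Termination.** By Dini's theorem, this convergence is uniform on the compact sphere $|\Delta|_{\mathcal B}=1$. Hence (11) holds for some finite $\ell$. Then $|\cdot|_\ell$ is a norm, so $\int_0^{s_\ell}zz^Tdt$ is nonsingular. Whenever this matrix is nonsingular,

$$G_0=G+D\int_0^{s_\ell}\omega z^Tdt\,\Big(\int_0^{s_\ell}zz^Tdt\Big)^{-1}.$$

So $(G_0,D)$ has the true set of motions, and the algorithm evaluates (11) correctly. It therefore stops, contrary to the supposition. The same formula shows that the models in step 4 of the algorithm are exactly those of the form $G+D\Delta$.

**Step 4: The margin.** For $\hat G=G+D\Delta$,

$$D^+(\dot x-\hat Gz)-d=\omega-\Delta z.$$

Hence $\hat\kappa(G)\le\kappa$ and $|\Delta|_\ell\le\kappa+\hat\kappa(\hat G)$. By (11) and Lemma 3, every pair $(\hat G,K)$ satisfies

$$\mu(G,K)\ge\Phi(\hat G,K)-(1+\varepsilon)\kappa.\tag{27}$$

The optimum $\mu^*$ is finite, because the zero-frequency gain $T_0$ from $\omega$ to $z$ of any stable closed loop satisfies $GT_0=-D$. By (27), $\sup\Phi$ is finite as well, so step 5 is well defined. Taking $\hat G=G$ gives $\sup\Phi\ge\mu^*-(1+\varepsilon)\kappa$. For the selected pair, (27) now gives

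$$\mu(G,K)\ge\mu^*-2(1+\varepsilon)\kappa-\varepsilon,$$

which is (12). ∎

## Appendix D: Proof of Theorem 3

The proof uses the small-gain theorem and its standard converse, in the form required by Definition 4. For an internally stable LTI closed loop, write $z=z_0+T\omega$, where $z_0$ is the exponentially decaying free response.

Suppose $\kappa_2\|T\|_{H_\infty}<1$. Under an attack of strength $\kappa_2$,

$$\|z\|_t\le\|z_0\|+\kappa_2\|T\|_{H_\infty}\|z\|_t.$$

Hence $z,\omega\in L_2$, so $x,\dot x\in L_2$ and $x\to0$. The controller withstands strength $\kappa_2$. This proves the last sentence of the theorem. With (12), it also proves Part 1, on taking $\varepsilon(1+2\kappa_1)<\mu-2\kappa_1-\kappa_2$.

Suppose instead that $\kappa_2\|T\|_{H_\infty}>1$. Choose $\theta>0$, with $\mathrm i\theta$ not a pole of the controller, and a complex vector $v$ such that $\kappa_2|T(\mathrm i\theta)v|>|v|$. Let $\psi(t)=\operatorname{Re}(ve^{\mathrm i\theta t})$ for $t\ge1$ and $\psi(t)=0$ before. Start from any $x(0)\ne0$, so that $\|z_0\|_1>0$, and apply $\omega=\nu\psi$ with $\nu>0$.

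The function $\kappa_2^2\|T\psi\|_t^2-\|\psi\|_t^2$ is bounded below. The integral $\int_0^tz_0^T(T\psi)$ is bounded, since $z_0$ decays exponentially and $T\psi$ is bounded. Thus there is a constant $C_3$ such that, for $t\ge1$,

$$\kappa_2^2\|z\|_t^2-\|\omega\|_t^2\ge\kappa_2^2\|z_0\|_1^2-C_3(\nu+\nu^2).$$

For small $\nu$ the right side is positive, so the attack has strength $\kappa_2$. The steady-state oscillation of $z$ is nonzero. Its $x$-component is nonzero too, since otherwise its $u$-component would also vanish, $\mathrm i\theta$ not being a pole of the controller. Hence $x\not\to0$.

An LTI controller that withstands strength $\kappa_2$ therefore has gain at most $1/\kappa_2$. Since $\kappa_2>\mu-2\kappa_1$ in Part 2, Theorem 1 with $\kappa=\kappa_1$ and $\gamma=1/\kappa_2$ completes the proof. ∎
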